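# Learning Additive and Lexicographic Preferences from Positive Examples: Polynomial Algorithms and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which preferences over a combinatorial catalogue can be learnt efficiently from a sales history, assuming only that better items are at least as likely to be sold. We give a polynomial-time algorithm for all additive utilities, and more generally for lexicographic trees of any size whose nodes carry additive utilities. It needs no bound on the weights and no knowledge of how sales decay with rank, and it works on every catalogue compiled into a deterministic decomposable circuit. It learns the top-$r$ lists for all $r$ at once, the distribution of sales, and a near-optimal recommender. We also prove two limits, under the $\Phi$-hiding assumption. If the catalogue is given by arbitrary constraints, even a plain lexicographic order cannot be learnt with a ranking loss better than chance. If utilities have pairwise interactions, top lists cannot be learnt even without constraints, although the ranking loss can still be made small.

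## 1 Introduction

A company that sells configurable products knows which products it can build and which ones it has sold. It seldom knows which alternatives its customers rejected. Most preference learning methods need that information, in the form of pairwise comparisons.

Fargier, Gimenez, and Mengin (2018) proposed to do without it. In their model, sales are drawn from a distribution that does not increase along a hidden preference order, and the learner should rank future sales as high as possible. They gave a greedy algorithm for lexicographic preference trees, or LP-trees (Booth et al. 2010), and proved that it converges. They asked for PAC guarantees and for extensions to other preference models. Fargier et al. (2022) obtained a sample bound that grows with the number of leaves, and a polynomial algorithm for linear LP-trees with one attribute per node. Gimenez and Mengin (2024) learn CP-nets from sales by minimum description length.

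Three things are missing from these guarantees. The first is compensation: additive utilities, the standard model of multi-attribute decision making, let several small advantages outweigh a large one. The second is feasibility, since real catalogues are cut out by constraints. The third is scale. The usual loss divides ranks by the number of outcomes, so a small loss says little about the top of the ranking. On car sales, Fargier, Gimenez, and Mengin (2018) report normalised mean ranks as low as $7\cdot10^{-9}$.

We address all three. We work with *utility trees*, a common generalisation of LP-trees and utilities, and obtain the following results.

- Additive utilities, and trees of them, are learnable in polynomial time on unconstrained or compiled catalogues. For every $r$, the learnt top-$r$ list captures all but $\varepsilon$ of the sales probability that the best such list captures. If the target is an additive utility, so is the output (Theorem 1).
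- For the normalised loss, it suffices to be able to draw feasible items uniformly. Interactions of any fixed degree and of unknown structure are then allowed (Theorem 2).
- Under a standard cryptographic assumption, the first result fails for pairwise interactions. The second fails for general constraints, already for linear LP-trees (Theorem 3).

The closest earlier result is due to De, Diakonikolas, and Servedio (2015). They learn the uniform distribution on an unknown halfspace of the Boolean cube. In our terms, this is an additive utility on an unconstrained domain, with a sales probability that is constant down to some rank and zero afterwards. We borrow their idea of running an online halfspace learner and sampling from its hypothesis to find counterexamples. In their setting, every example belongs to the set being learnt. In ours, sales are spread over top lists of exponentially different sizes, and nothing says to which lists a given sale belongs. We recover this information one level at a time.

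The same authors use signature schemes to show that *generating* new positive examples of a quadratic threshold function is hard. That does not prevent a learner from *ranking* outcomes well, which is what Theorem 3 rules out.

Section 2 introduces utility trees and catalogues, and Section 3 the learning problem. Section 4 presents and analyses the algorithm. Section 5 proves the lower bounds, and Section 6 applies the algorithm to interactive configuration.

## 2 Utility trees

### Notations

Let $\mathcal X$ be a set of $n$ attributes with finite domains of size at least two, and let $\underline{\mathcal X}$ be the product of these domains. A *catalogue* is a nonempty set $\Omega\subseteq\underline{\mathcal X}$ of feasible outcomes. We write $q$ for the uniform distribution on $\Omega$.

Fix a constant $k\ge1$. The vector $\psi(o)\in\{0,1\}^d$ has one coordinate for each instantiation of at most $k$ attributes, equal to 1 when $o$ extends that instantiation. The empty instantiation gives a constant coordinate. A *utility of degree $k$* is a function $u(o)=w\cdot\psi(o)$ with $w\in\mathbb R^d$. Degree 1 gives the additive utilities. Degree $k$ gives the generalised additive utilities (Gonzales and Perny 2004) with factors of size at most $k$. A *cut* is a set $\{o\in\Omega: u(o)\ge0\}$, where $u$ is a utility.

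### Lexicographic trees of utilities

A *utility tree* of degree $k$ over a nonempty set $S\subseteq\Omega$ is a leaf if $|S|=1$. Otherwise, its root carries a utility $u$ of degree $k$ that is not constant on $S$. For each value $v$ of $u$ on $S$, the root has a subtree over $\{o\in S:u(o)=v\}$.

A tree over $\Omega$ defines a linear order: $o\succ o'$ if $u(o)>u(o')$ at the first node that separates them. We do not bound the size of the tree or its coefficients. We write $\mathrm{Top}_r(\succ)$ for the set of the $r$ best outcomes.

**Example 1.** A single utility, slightly perturbed to break ties, is a tree with one internal node. Such an order need not be lexicographic: for $4A+3B+2C$ on three binary attributes, no attribute can be the root of an LP-tree.

**Example 2.** Every complete LP-tree with at most $k$ attributes per node gives a utility tree of degree $k$. Unfold its conditional tables into branches, and use minus the local rank as the utility of each node. Then drop empty branches and skip the nodes that separate no feasible outcomes.

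**Example 3.** The two kinds of rule can be mixed. A buyer may first maximise the number of safety options, then trade comfort against price, with weights that depend on that number.

The algorithm uses only two properties of these orders.

**Proposition 1.** *Let $\succ$ be defined by a utility tree over $\Omega$.*

1. *For every $S\subseteq\Omega$ with $|S|\ge2$, some utility $u$ is not constant on $S$ and satisfies $u(o)>u(o')\Rightarrow o\succ o'$ on $S$.*
2. *Every set $\mathrm{Top}_r(\succ)$ is a cut.*

*Proof.* For 1, take the utility of the lowest node whose set contains $S$.

For 2, we show by induction that some utility is positive on the top set and negative elsewhere. At a leaf, or if $r=0$, take a constant. Otherwise let $u$ be the root utility and $v$ its value on the $r$-th outcome. By induction, some $u'$ has the required signs in the subtree for $v$. Then $M(u-v)+u'$ has them everywhere when $M$ is large enough. □

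### Tractable catalogues

Catalogues are given by descriptions, and "polynomial" always includes polynomial dependence on $d$ and on the length of the description. A family of catalogues is:

- *samplable* if one can draw from $q$, within total variation distance $\xi$, in time polynomial in $1/\xi$;
- *$k$-countable* if the size of a cut of degree $k$ can be estimated within a factor $1\pm\xi$, with probability $1-\xi$, in time polynomial in $1/\xi$ and in the binary length of its integer coefficients.

The outcomes of a cut that extend a given partial instantiation form another cut: put a large penalty on the excluded values. On a countable catalogue one can therefore draw almost uniformly from any nonempty cut, by choosing the values one at a time in proportion to their estimated counts (Jerrum, Valiant, and Vazirani 1986).

Configurators commonly compile their constraints (Amilhastre, Fargier, and Marquis 2002). We call a catalogue *compiled* if it is given by a circuit whose gates denote nonempty sets of partial instantiations and are of three kinds:

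- a single value of one attribute;
- the product of two sets over disjoint attributes;
- the disjoint union of two sets over the same attributes.

These are the smooth deterministic decomposable circuits (Darwiche 2001). Unconstrained domains, ordered decision diagrams and constraint networks of bounded treewidth can all be put in this form in polynomial time. The next proof adapts the rounding used for counting knapsack solutions (Gopalan et al. 2011).

**Proposition 2.** *Compiled catalogues are 1-countable.*

*Proof.* An additive utility assigns a weight to each value. For a gate $g$, let $N_g(\theta)$ be the number of its instantiations of total weight at least $\theta$. We approximate $N_g$ by the tail function of a multiset of integers, stored as a list of values with multiplicities. Input gates are represented exactly. At a union we merge the two multisets, and at a product we form all pairwise sums.

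After each operation, we round the nonzero values of the tail function down to the grid $a_0=1$, $a_{i+1}=\lfloor(1+\gamma)a_i\rfloor+1$. This loses a factor of at most $1+\gamma$. It leaves a multiset with $O(\gamma^{-1}\log|\underline{\mathcal X}|)$ distinct elements, each a sum of at most $n$ weights.

Before rounding, a union has at most the larger error factor of its two inputs. A product has at most the product of the two factors: the tail of the pairwise sums is a sum of shifted tails of either input, so the inputs can be replaced one after the other. By induction, a gate of height $h$ over $n_g$ attributes has error factor at most $(1+\gamma)^{n_gh}$. Take $\gamma=\xi/(2nh_0)$, where $h_0\ge1$ bounds the height of the circuit. □

## 3 Learning a ranking from past sales

### The probabilistic model

We use the model of Fargier, Gimenez, and Mengin (2018), restricted to feasible outcomes. There is a hidden order $\succ^*$ on $\Omega$. A function $\eta$ is *monotone* if $o\succ^*o'$ implies $\eta(o)\ge\eta(o')$. The learner knows $\Omega$ and receives independent *sales* from an unknown monotone distribution $p$ on $\Omega$.

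For a single utility $u$, this says that $p$ is an arbitrary nondecreasing function of $u$. It covers logit choice, uniform choice among satisfactory items, choice of the best of several uniformly drawn items, geometric decay in the rank, and all mixtures of these behaviours.

### Ranking loss and regret

The *regret* of an order $\succ$ at length $r$ is
$$\mathrm{reg}_r(\succ)=p(\mathrm{Top}_r(\succ^*))-p(\mathrm{Top}_r(\succ))\ \ge 0 .$$
The *ranking loss* is the excess expected rank, divided by $|\Omega|$. Since the expected rank is $\sum_{r=0}^{|\Omega|-1}(1-p(\mathrm{Top}_r))$,
$$\mathrm{rloss}(\succ)=\frac1{|\Omega|}\sum_{r=0}^{|\Omega|-1}\mathrm{reg}_r(\succ).\tag{1}$$

Bounding every regret is much stronger than bounding their average.

**Example 4.** Suppose that $2^{n/2}$ outcomes out of $2^n$ account for all sales. An order that puts them just after $2^{0.9n}$ unsold outcomes has exponentially small ranking loss. Yet its regret is 1 at every length between $2^{n/2}$ and $2^{0.9n}$.

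## 4 A level-by-level learning algorithm

Let $f=p/q$. Fix $\varepsilon\in(0,1/6)$, $\delta\in(0,1)$ and a ceiling $T\ge1$. Define
$$t_j=\varepsilon(1+\varepsilon)^j,\qquad U_j=\{o\in\Omega:f(o)\ge t_j\}.$$
Let $L$ be the least integer with $t_L\ge T$, so that $L=O(\varepsilon^{-1}\log(T/\varepsilon))$. Each *level* $U_j$ is a top set, hence a cut, and $q(U_j)\le1/t_j$.

The algorithm maintains a guess $H_j$ for each $U_j$. If $H_j$ is not too large, sales can be contrasted with uniform draws from $H_j$. This reveals which points of $H_j$ should be removed from it, and which should be added to $H_{j+1}$. Each level thus supplies the examples for the next one.

To update the guesses we use the following result.

**Fact** (Maass and Turán 1994). *There are a polynomial $B$ and an online algorithm that proposes halfspaces over $\{0,1\}^D$, receiving after each proposal a labelled point that the proposal misclassifies. If all labels agree with one halfspace, the algorithm receives at most $B(D)$ such counterexamples. Its running time, and the length of its integer coefficients, are then polynomial in $D$.*

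Encode a pair $(j,o)$, for $1\le j\le L$, by $L$ blocks of length $d$, with $\psi(o)$ in block $j$ and zeros elsewhere. By Proposition 1, the condition $o\in U_j$ is a halfspace in this encoding. Conversely, every halfspace defines cuts $H_1,\dots,H_L$.

If the target is known to be a single utility, encode $(j,o)$ instead by $\psi(o)$ followed by the $j$-th unit vector of length $L$. The condition $o\in U_j$ is still a halfspace, and all the $H_j$ are now upper level sets of one utility $\hat u$. We write $B$ for the bound on counterexamples in the encoding used.

> **Algorithm 1: Learn the levels**
>
> **Input:** $\Omega,\varepsilon,\delta,T$ and a source of sales
> **Output:** a score $\hat f$ on $\Omega$
>
> 1. **repeat** at most $B+1$ times:
> 2. &emsp; read $H_1,\dots,H_L$ from the online learner, and set $H_0=\Omega$
> 3. &emsp; run CheckLevel$(j)$ for $j=0,\dots,L$
> 4. &emsp; **if** all calls accept, **return** $\hat f=\sum_{j=1}^L(t_j-t_{j-1})\mathbf 1_{H_j}$
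> 5. &emsp; **else** give the online learner one of the returned counterexamples

The algorithm reports failure if the loop ends or the online learner exceeds its time bound.

### Removing the noise from a sample

CheckLevel needs to estimate a monotone probability from binary labels, at points whose geometry we do not control. The tool we use combines known ideas:

- outlier removal (Blum et al. 1998; Dunagan and Vempala 2004);
- the correlation of a linear form with its monotone transforms (Kalai 2004);
- multicalibration updates (Hébert-Johnson et al. 2018).

Related supervised learners are given by Kalai (2007) and Gollakota et al. (2023). We need a version for utility trees with no Lipschitz condition, so we prove it in full.

Consider at most $m$ outcomes $o_i$, with repetitions allowed. For a function $\eta$, write $\eta_i=\eta(o_i)$. Fix $\rho\in(0,1)$ and put $\beta=\lceil d^2\ln(md)/\rho\rceil$.

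**Proposition 3.** *For any set $S$ of indices, one can compute a family $\mathcal F(S)$ of at most $dm$ subsets of $S$, in deterministic polynomial time and from the outcomes alone, with the following property. For every $\eta:\Omega\to[0,1]$ that is monotone for some utility tree, and every $v\in[0,1]$,*
$$\sum_{i\in S}|\eta_i-v|\le\rho|S|+d+7d\beta\max_{F\in\mathcal F(S)}\Big|\sum_{i\in F}(\eta_i-v)\Big|.$$

*Proof.* We first remove outliers. Start with $S'=S$. Let $M=\sum_{i\in S'}\psi(o_i)\psi(o_i)^\top$ and $\lambda_i=\psi(o_i)^\top M^+\psi(o_i)\le1$, where $M^+$ is the pseudo-inverse. While some $i\in S'$ has $\lambda_i>\beta/|S|$, delete it and update $M$.

A deletion with $\lambda_i=1$ lowers the rank of $M$, so there are at most $d$ of these. Any other deletion preserves the rank and multiplies the product of the nonzero eigenvalues by $1-\lambda_i\le e^{-\beta/|S|}$. That product is a positive integer, being a coefficient of the characteristic polynomial up to sign, and it is at most $(md)^d$. So each of the $d$ possible ranks allows at most $|S|d\ln(md)/\beta$ such deletions. In total, at most $\rho|S|+d$ indices are deleted.

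If $S'$ contains at most one distinct outcome, take $\mathcal F(S)=\{S'\}$. Otherwise, let $\mathbb E$ denote the average over $S'$. By Cauchy–Schwarz, every utility $z=w\cdot\psi$ satisfies
$$z(o_i)^2\le\lambda_i\,w^\top Mw\le\beta\,\mathbb E z^2\qquad(i\in S').\tag{2}$$

Compute an orthogonal basis $1,z_1,z_2,\dots$ of the utilities restricted to $S'$. Let $\mathcal F(S)$ consist of $S'$ and all nonempty sets $\{i\in S':z_l(o_i)\ge c\}$. These sets do not change under positive scaling, so in the analysis we may assume $\mathbb Ez_l^2=1$.

Put $\Delta=\max_F|\mathbb E[(\eta-v)\mathbf 1_F]|$. By (2), $z_l=-\sqrt\beta+\int_{-\sqrt\beta}^{\sqrt\beta}\mathbf 1[z_l\ge c]\,dc$. Hence $|\mathbb E[(\eta-v)z_l]|\le3\sqrt\beta\,\Delta$.

Apply Proposition 1(1) to the outcomes in $S'$, and normalise the resulting utility so that $\mathbb Eu=0$ and $\mathbb Eu^2=1$. Expanding $u$ in the basis gives
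$$\mathbb E[\eta u]=\mathbb E[(\eta-v)u]\le3d\sqrt\beta\,\Delta.\tag{3}$$

We now bound $\mathbb E[\eta u]$ from below. For every real $c$, (2) gives $1=\mathbb E[(u-c)u]\le\sqrt\beta\,\mathbb E|u-c|$. For $\theta\in[0,1]$, let $A=\{i\in S':\eta_i>\theta\}$ and $\alpha=\mathbb E\mathbf 1_A$. By monotonicity, there is a $c$ such that $u\ge c$ on $A$ and $u\le c$ on $S'\setminus A$. Therefore
$$\mathbb E[\mathbf 1_Au]=\mathbb E[(\mathbf 1_A-\alpha)(u-c)]\ge\min(\alpha,1-\alpha)/\sqrt\beta .$$
Integrating over $\theta$ gives $\mathbb E[\eta u]\ge\mathbb E|\eta-\mu|/\sqrt\beta$, where $\mu$ is a median of $\eta$ on $S'$.

With (3), this yields $\mathbb E|\eta-\mu|\le3d\beta\Delta$. Since $|\mu-v|\le\mathbb E|\eta-\mu|+\Delta$, we get $\mathbb E|\eta-v|\le7d\beta\Delta$. Multiply by $|S'|$ and add at most 1 for each deleted index. □

**Proposition 4.** *There is a polynomial $m_0(d,1/\rho,1/\kappa)$ such that the following holds for $m\ge m_0$. Suppose we are given at most $m$ outcomes $o_i$ and independent bits $y_i$ with means $\eta_i$, where $\eta$ is as above. Then one can compute, in time polynomial in $m$ and $d$, numbers $h_i$ such that $\sum_i|h_i-\eta_i|\le\rho m$ with probability at least $1-\kappa$.*

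*Proof.* Let $K=\lceil d\beta/\rho\rceil$ and start with $h=0$. The current $h$ defines bins $S_b=\{i:b/K\le h_i<(b+1)/K\}$ for $0\le b\le K$. While some $F\in\mathcal F(S_b)$ has $|\sum_{i\in F}(y_i-h_i)|\ge m/K^2$, move $h$ on $F$ by $1/K^2$ in the direction of this sum. Then clip $h$ to $[0,1]$ and recompute the bins.

The quantity $\sum_i(y_i-h_i)^2$ is initially at most $m$, and each update lowers it by at least $2m/K^4-m/K^4$. So there are at most $K^4$ updates.

Each update is specified by one of at most $W=2(K+1)dm$ choices. Hence all sets $F$ that the procedure can ever examine lie in a family of size at most $(W+1)^{K^4+1}$, and this family does not depend on the labels. By Hoeffding's inequality, they all satisfy $|\sum_{i\in F}(y_i-\eta_i)|\le m/K^2$, except with probability
$$2(W+1)^{K^4+1}e^{-2m/K^4}.$$
As $K$ is polynomial in $d$, $1/\rho$ and $\ln m$, a polynomial $m_0$ makes this at most $\kappa$ and also ensures $2Kd\le\rho m$.

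On termination, every $F\in\mathcal F(S_b)$ then satisfies $|\sum_{i\in F}(\eta_i-b/K)|\le2m/K^2+|S_b|/K$. These bounds sum to at most $5m/K$ over the bins. Applying Proposition 3 to each bin, with $v=b/K$, gives
$$\sum_i|h_i-\eta_i|\le\frac mK+\rho m+2Kd+\frac{35d\beta m}{K}\le38\rho m .$$
Run the procedure with $\rho/38$ in place of $\rho$. □

### Checking a level

We choose the parameters in the following order:
$$\kappa=\frac{\delta}{6(B+1)(L+1)},\quad C=\frac1\kappa,\quad Z=1+2C,\quad a=\frac{\varepsilon}{3LZ},\quad\sigma=\frac\varepsilon{20},\quad\rho=\kappa\sigma a .$$
Finally, $m=\lceil\max(m_0,\,a^{-2}\ln(1/\kappa))\rceil$.

Algorithm 2 contrasts sales with artificial draws, as in noise-contrastive estimation (Gutmann and Hyvärinen 2010). Write $s=t_jq(H_j)$. The test "$s$ is large" must succeed when $s>2C$ and fail when $s<C$; either answer is allowed in between. For now we assume that all random draws are exact.

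> **Algorithm 2: CheckLevel$(j)$**
>
> 1. **if** $s$ is large, draw $o$ uniformly from $H_j$ and **return** "$o\notin U_j$"
> 2. perform $m$ independent trials, each with three exclusive cases:
>    - with probability $1/Z$, take a fresh sale $o$, and record $(o,1)$ if $o\in H_j$
>    - with probability $s/Z$, draw $o$ uniformly from $H_j$ and record $(o,0)$
>    - otherwise, record nothing
> 3. compute estimates $h_i$ for the records $(o_i,y_i)$ by Proposition 4
> 4. **if** $j\ge1$, flag each record with $h_i<\frac12-\sigma$ as "$o_i\notin U_j$"
> 5. **if** $j<L$, flag each record with $o_i\notin H_{j+1}$ and $h_i>\frac{1+\varepsilon}{2+\varepsilon}+\sigma$ as "$o_i\in U_{j+1}$"
> 6. **if** at most $am$ records are flagged, **accept**
> 7. **else return** the flag of a uniformly chosen flagged record

The errors that this procedure must detect are
$$V_j^-=H_j\setminus U_{j-1}\quad(j\ge1),\qquad V_j^+=(H_j\cap U_{j+2})\setminus H_{j+1}\quad(j<L),$$
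with $V_0^-=V_L^+=\emptyset$.

**Proposition 5.** *Whatever the current cuts, with probability at least $1-3\kappa$, CheckLevel$(j)$ either returns a correctly labelled counterexample, or accepts and*
$$(p+t_jq)(V_j^-\cup V_j^+)\le\varepsilon/L.\tag{4}$$

*Proof.* If line 1 applies, then $s\ge C$. This forces $j\ge1$, since $s=\varepsilon$ at level 0. The outcome drawn belongs to $U_j$ with probability at most $q(U_j)/q(H_j)\le1/s\le\kappa$.

Otherwise $s\le2C$, so the trials are well defined. A trial records a given $o\in H_j$ with probability $(p(o)+t_jq(o))/Z$. Given the recorded outcomes, the labels are independent with means
$$\eta(o)=\frac{f(o)}{f(o)+t_j},$$
and this function is monotone. Call a record *accurate* if $|h_i-\eta_i|\le\sigma$. By Proposition 4, with probability at least $1-\kappa$ there are at most $\rho m/\sigma=\kappa am$ inaccurate records. Assume this.

The flag of an accurate record is correct. Indeed, $\eta<\frac12$ means $f<t_j$, and $\eta>\frac{1+\varepsilon}{2+\varepsilon}$ means $f>t_{j+1}$. Every flag contradicts the current cuts. So line 7, if reached, returns a correct counterexample with probability at least $1-\kappa$.

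Conversely, every accurate record in $V_j^-\cup V_j^+$ is flagged. On $V_j^-$ we have $\eta<\frac1{2+\varepsilon}<\frac12-2\sigma$. On $V_j^+$ we have
$$\eta-\frac{1+\varepsilon}{2+\varepsilon}\ge\frac{\varepsilon(1+\varepsilon)}{(2+\varepsilon)(1+(1+\varepsilon)^2)}>2\sigma .$$
Acceptance therefore implies that at most $2am$ records lie in $V_j^-\cup V_j^+$. If (4) fails, the expected number of such records exceeds $m\varepsilon/(LZ)=3am$. By Hoeffding's inequality, their number is then at most $2am$ with probability at most $e^{-2a^2m}\le\kappa$. □

Proposition 5 does not require the lower levels to be correct. This is why errors do not multiply from one level to the next.

### Guarantees

Let $g=\min(f,t_L)$ and $V^+=\bigcup_jV_j^+$.

**Proposition 6.** *With probability at least $1-\delta/2$, Algorithm 1 returns a score such that:*

1. *(4) holds for every $j$, and $p(V^+)\le\varepsilon$;*
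2. *$U_{j+1}\setminus V^+\subseteq H_j$ for $1\le j\le L$;*
3. *$\mathbb E_q|\hat f-g|\le6\varepsilon$.*

*Proof.* There are at most $(B+1)(L+1)$ calls, each using fresh sales. With probability at least $1-\delta/2$, all of them behave as in Proposition 5. The online learner then receives only correct counterexamples, hence at most $B$. So some round is accepted, and (4) holds for every $j$ in that round. Summing (4) over $j<L$ gives item 1.

For item 2, let $o\in U_{j+1}\setminus H_j$. Since $H_0=\Omega$, there is an $i<j$ with $o\in H_i\setminus H_{i+1}$. As $U_{j+1}\subseteq U_{i+2}$, we have $o\in V_i^+$.

For item 3, first note that $H_j\subseteq U_{j-1}\cup V_j^-$. By telescoping,
$$\hat f\le\sum_{j=1}^L(t_j-t_{j-1})\mathbf 1_{U_{j-1}}+\sum_{j=1}^Lt_j\mathbf 1_{V_j^-}\le(1+\varepsilon)g+\sum_{j=1}^Lt_j\mathbf 1_{V_j^-}.$$
Since $\mathbb E_qg\le1$, (4) gives $\mathbb E_q(\hat f-g)_+\le2\varepsilon$.

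Next let $o\notin V^+$. Let $J$ be the largest $j\in\{1,\dots,L\}$ with $o\in U_{j+1}$, or $J=0$ if there is none. Item 2 gives $\hat f(o)\ge t_J-\varepsilon$. Either $J=L$ or $f(o)<t_{J+2}$, so
$$t_J\ge g(o)/(1+\varepsilon)^2\ge(1-2\varepsilon)g(o).$$
Hence $\mathbb E_q(g-\hat f)_+\le3\varepsilon+p(V^+)\le4\varepsilon$. □

We can now prove the main result.

**Theorem 1.** *On a $k$-countable family of catalogues, there is a learner with the following guarantee. Let $p$ be monotone for a utility tree of degree $k$. Using time and sales polynomial in $1/\varepsilon$ and $1/\delta$, the learner outputs an order $\succ$, decidable in polynomial time, and a mixture $\hat p$ of uniform distributions on cuts. With probability at least $1-\delta$,*
$$\mathrm{reg}_r(\succ)\le\varepsilon\ \text{ for every }r,\qquad d_{\mathrm{TV}}(\hat p,p)\le\varepsilon .$$
*The polynomial does not depend on the tree or on $p$. If the target is known to be a single utility, then $\succ$ is given by a single utility of degree $k$.*

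*In particular, all this holds for additive utilities, and trees of additive utilities, on unconstrained and compiled catalogues.*

*Proof.* Run Algorithm 1 with $T=|\underline{\mathcal X}|$, so that $g=f$. Since $\log_2T\le d$, all parameters are polynomial.

CheckLevel needs only an estimate of $s$ within $\xi\max(1,s)$, and almost uniform draws from $H_j$. Countability provides both. We declare $s$ large when its estimate is at least $3C/2$, which is valid for $\xi\le1/4$. Each test and each trial then agrees with its exact version except with probability $O(\xi)$. The number of these steps is polynomial and does not depend on $\xi$. So an inverse polynomial $\xi$ adds at most $\delta/2$ to the probability of failure.

Order the outcomes by decreasing $\hat f$, breaking ties lexicographically. In the single-utility encoding, $\hat f$ is a nondecreasing function of $\hat u$, so we can order by $\hat u$, perturbed to break ties.

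Let $A=\mathrm{Top}_r(\succ)$ and $A^*=\mathrm{Top}_r(\succ^*)$. The set $A$ maximises the sum of $\hat f$ among sets of size $r$. Thus
$$\mathbb E_q[g(\mathbf 1_{A^*}-\mathbf 1_A)]\le\mathbb E_q[(g-\hat f)(\mathbf 1_{A^*}-\mathbf 1_A)]\le6\varepsilon.\tag{5}$$
As $g=f$, the left side is $\mathrm{reg}_r(\succ)$.

Let $\hat p$ be proportional to $\hat fq$. We have $\|\hat fq-p\|_1\le6\varepsilon$, and normalising moves $\hat fq$ by at most $6\varepsilon$. So $d_{\mathrm{TV}}(\hat p,p)\le6\varepsilon$. Rescale $\varepsilon$. The last sentence of the theorem follows from Proposition 2. □

For the ranking loss, the algorithm can stop at a much lower ceiling, and counting is no longer needed.

**Theorem 2.** *Fix any $k$ and a samplable family of catalogues. If $p$ is monotone for a utility tree of degree $k$, an order with ranking loss at most $\varepsilon$ can be learnt with probability $1-\delta$, in time polynomial in $1/\varepsilon$ and $1/\delta$.*

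*Proof.* Take $T=1/\varepsilon$, so that $t_j\le2/\varepsilon$ for $j\le L$. Draws from $q$ then estimate $s$ within $\xi$ in polynomial time. If $s\ge\xi$, rejection sampling draws from $H_j$ in polynomial time, except with probability $\xi$. If $s<\xi$, a trial requests such a draw only with probability $O(\xi)$. So Algorithm 1 can be implemented as before.

Let $R=\bigcap_jH_j$, the set where $\hat f$ takes its largest possible value. By (4),
$$q(R)\le q(U_{L-1})+q(V_L^-)\le3/t_L\le3\varepsilon .$$
Outside $R\cup V^+$, Proposition 6(2) gives $f<t_{L+1}$, so $f-g\le\varepsilon f$. Hence $\mathbb E_q[(f-g)\mathbf 1_{\Omega\setminus R}]\le\varepsilon+p(V^+)\le2\varepsilon$.

For $r\ge|R|$, the learnt top list contains $R$. Adding the last bound to (5) gives $\mathrm{reg}_r\le8\varepsilon$. The smaller values of $r$ contribute at most $3\varepsilon$ to (1). The loss is thus at most $11\varepsilon$, and we rescale $\varepsilon$. □

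## 5 The cost of constraints and interactions

With exhaustive counting, Algorithm 1 needs only polynomially many sales on any catalogue. It also runs in polynomial time with an NP oracle whenever feasibility is decidable in polynomial time (Stockmeyer 1983). Any lower bound must therefore rest on a complexity assumption.

We use $\Phi$-hiding (Cachin, Micali, and Stadler 1999), in the form that makes RSA a lossy function (Kiltz, O'Neill, and Smith 2010). Below, $\varphi$ is Euler's function, and *negligible* means eventually smaller than every inverse polynomial in $\ell$. We need only the following consequence of the assumption.

**Assumption.** There are two distributions on pairs $(N,e)$, with $N$ an RSA modulus of $\Theta(\ell)$ bits and $e$ an $\ell$-bit prime, that no probabilistic polynomial-time algorithm distinguishes with more than negligible advantage. In the *independent* distribution, $e$ is uniform among the $\ell$-bit primes and independent of $N$. In the *lossy* distribution, $e$ divides $\varphi(N)$.

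The learner may use any representation of its order that allows comparisons in polynomial time. Formally, it outputs a circuit $\mathrm{Cmp}$, with $\mathrm{Cmp}(o,o')=1$ meaning $o\succ o'$.

**Theorem 3.** *Under the assumption, the following hold for every constant $\gamma\in(0,1/2)$, with $n$ binary attributes.*

1. *Let the catalogue be given by a 3-CNF formula, and let the target be a linear LP-tree. No polynomial-time learner guarantees ranking loss at most $1/2-\gamma$ with probability $1-\gamma$.*
2. *Let the catalogue be $\{0,1\}^n$, and let the target be a utility of degree 2 whose $2^{n^\gamma}$ best outcomes account for all sales. No polynomial-time learner guarantees, with probability $3/4$, that its own $2^{n^{1-\gamma}}$ best outcomes have sales probability at least $3/4$.*

For comparison, choosing at random between any order and its reverse gives expected ranking loss at most $1/2$.

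*Proof.* We build a catalogue in which almost all outcomes share one secret tag and are never sold, while a single such outcome looks like a sale.

*The instances.* Let $s\ge2$ be polynomial in $\ell$. Draw $(N,e^*)$ from the lossy distribution, and let $y_1,\dots,y_s$ be independent uniform $e^*$-th powers in $\mathbb Z_N^*$. A *certificate* is a tuple $(e,\pi_1,\dots,\pi_s)$ in which the *tag* $e$ is an $\ell$-bit prime, each $\pi_i$ is in $\mathbb Z_N^*$, and $\pi_i^e=y_i$.

Certificates are recognised by a polynomial-size circuit of NAND gates, using the primality test of Agrawal, Kayal, and Saxena (2004). Take one attribute for each input bit and each gate. Then $s\ell\le n\le s\ell^c$ for a constant $c$. The set $\Omega_0$ of accepting computations is described by a 3-CNF formula and is in bijection with the certificates.

Let $\Omega^*\subseteq\Omega_0$ consist of the outcomes with tag $e^*$. Let $G=\Omega_0\setminus\Omega^*$, and let $p$ be uniform on $G$. Each $y_i$ has at least $e^*$ distinct $e^*$-th roots, so
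$$|\Omega^*|\ge2^{s(\ell-1)}.$$

A tag that does not divide $\varphi(N)$ has exactly one certificate. Only $O(1)$ tags divide $\varphi(N)$. For such a tag $e\ne e^*$, the quotient of $\mathbb Z_N^*$ by its $e$-th powers has at least $e$ elements, and raising to the power $e^*$ permutes it. So $y_1$ is an $e$-th power with probability at most $1/e$. Except with negligible probability, $G$ therefore consists of exactly one outcome for each tag not dividing $\varphi(N)$. In particular, $|G|\le2^\ell$.

*The key claim.* Give a polynomial-time learner the formula and $m$ sales, and read any malformed or late output as the zero circuit. Draw a fresh sale $o$ and a uniform $o^*\in\Omega^*$. Put
$$\Delta=\mathrm{Cmp}(o,o^*)-\mathrm{Cmp}(o^*,o)\in\{-1,0,1\}.$$
We claim that $\mathbb E\Delta$ is negligible.

The following simulation uses the product of exponents of Gennaro, Halevi, and Rabin (1999). Given a challenge $(N,e_0)$, draw independent uniform $\ell$-bit primes $e_1,\dots,e_{m+1}$ and uniform $r_1,\dots,r_s\in\mathbb Z_N^*$. Put $P=\prod_{j=0}^{m+1}e_j$ and $y_i=r_i^P$. Let $o_j$ be the outcome of the certificate
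$$\big(e_j,\ r_1^{P/e_j},\dots,r_s^{P/e_j}\big).$$
Run the learner on $o_2,\dots,o_{m+1}$ and compute $\Delta$ with $o=o_1$ and $o^*=o_0$. Output 1 with probability $(1+\Delta)/2$. This takes polynomial time and does not use the factors of $N$.

If the challenge is independent, exchanging $e_0$ and $e_1$ preserves the distribution of the experiment and the learner's input. It also exchanges $o_0$ and $o_1$. So $\mathbb E\Delta=0$.

If the challenge is lossy, put $e^*=e_0$. Except with negligible probability, none of $e_1,\dots,e_{m+1}$ divides $\varphi(N)$. Given such primes, the elements $r_i^{P/e_0}$ are independent and uniform in $\mathbb Z_N^*$. So the $y_i$ have the required distribution, independently of these primes. Given the $y_i$ and the primes, $o_0$ is uniform in $\Omega^*$, and each other $o_j$ is the unique outcome with tag $e_j$. The simulation is thus at negligible statistical distance from the experiment of the claim. The claim now follows from the assumption.

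*Part 1.* Take $s=2$ and $\Omega=\Omega_0$. Consider a linear LP-tree whose most important attributes are the bits of the tag, each preferring the value opposite to that in $e^*$. It ranks all of $G$ before all of $\Omega^*$, so $p$ is monotone.

The ratio $|G|/|\Omega|$ is negligible. Hence, up to a negligible term, the ranking loss of any order equals $\Pr[o^*\succ o]$. An order of loss at most $1/2-\gamma$ therefore gives $\Delta$ a conditional mean of at least $2\gamma-o(1)$. A learner as in part 1 would yield
$$\mathbb E\Delta\ge2\gamma(1-\gamma)-\gamma-o(1)=\gamma(1-2\gamma)-o(1),$$
which contradicts the claim.

*Part 2.* Take $\Omega=\{0,1\}^n$. For a NAND gate with inputs $x,x'$ and output $z$, the quadratic
$$(x+x'+2z-2)(x+x'+2z-3)$$
is zero if the gate is respected, and a positive integer otherwise. Let $Q$ be the sum of these penalties, plus one minus the output of the circuit. With $\mathrm{dist}$ the Hamming distance, the utility
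$$u=\mathrm{dist}(e,e^*)-(\ell+1)Q$$
has degree 2 and is positive exactly on $G$. So $p$ is a nondecreasing function of $u$.

Take $s=\ell^b$, with $b$ a constant large enough that $\ell\le n^\gamma$ and $n^{1-\gamma}\le s$. Then $|G|\le2^{n^\gamma}$, and any list of $2^{n^{1-\gamma}}$ outcomes contains a negligible fraction of $\Omega^*$. For a learner as in part 2, its top list contains $o$ but not $o^*$ with probability at least $9/16-o(1)$. In that case $\Delta=1$. So $\mathbb E\Delta\ge1/8-o(1)$, again a contradiction. □

Both classes in Theorem 3 are PAC-learnable in polynomial time from noise-free pairwise comparisons, under any distribution of pairs. Each comparison is a linear inequality in $w$, so linear programming applies. Learning from sales thus meets a computational obstacle that learning from comparisons does not.

## 6 Application to interactive configuration

In the protocol of Fargier, Gimenez, and Mengin (2018), a customer's final product $o\sim p$ is revealed one attribute at a time, in an independent random order. Before each attribute is revealed, the system recommends a value for it. The *precision* is the expected fraction of correct recommendations. They observed experimentally that it is related to the mean rank. Theorem 1 yields a guarantee on the precision itself.

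**Proposition 7.** *In the setting of Theorem 1, with probability at least $1-\delta$, the learnt model gives a polynomial-time recommender whose precision is within $4\varepsilon$ of that of the best recommender that knows $p$.*

*Proof.* Suppose that the partial instantiation $\mathbf v$ has been revealed and that $X$ is the next attribute. For a value $x$ of $X$, the marginal $\hat p(\mathbf vx)$ is proportional to
$$\sum_{j=1}^L(t_j-t_{j-1})\,\big|\{o\in H_j:o\text{ extends }\mathbf vx\}\big| .$$
Each set in this sum is a cut. By approximate counting we find, with probability at least $1-\varepsilon$, a value whose marginal is at least $1-\varepsilon$ times the largest one. We recommend that value.

Under $\hat p$, recommending the value with the largest marginal is optimal at every step. So our rule is within $2\varepsilon$ of optimal under $\hat p$. The precision of any fixed rule is the expectation of a function of $o$ with values in $[0,1]$. It therefore changes by at most $\varepsilon$ when $\hat p$ is replaced with $p$. Apply this both to our rule and to the rule that is optimal for $p$. □

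## 7 Conclusion and perspectives

Monotonicity of sales alone suffices to learn additive and conditionally lexicographic preferences in polynomial time, at every scale of the ranking. The structure of the catalogue is essential: compiling the constraints makes learning efficient, whereas general constraints can hide even a linear LP-tree.

Our results are theoretical. The polynomials have high degree, and we have not tried to optimise them or to run experiments. When the target is a general tree, the output is a sum of cut indicators rather than a tree. Beyond making the algorithm practical, it would be interesting to handle populations that mix several utilities, and to base Theorem 3 on one-way functions alone.

## References

Agrawal, M.; Kayal, N.; and Saxena, N. 2004. PRIMES is in P. *Annals of Mathematics* 160(2):781–793.

Amilhastre, J.; Fargier, H.; and Marquis, P. 2002. Consistency restoration and explanations in dynamic CSPs: Application to configuration. *Artificial Intelligence* 135:199–234.

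Blum, A.; Frieze, A.; Kannan, R.; and Vempala, S. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22:35–52.

Booth, R.; Chevaleyre, Y.; Lang, J.; Mengin, J.; and Sombattheera, C. 2010. Learning conditionally lexicographic preference relations. In *Proceedings of ECAI'10*, 269–274.

Cachin, C.; Micali, S.; and Stadler, M. 1999. Computationally private information retrieval with polylogarithmic communication. In *Proceedings of EUROCRYPT'99*.

Darwiche, A. 2001. On the tractable counting of theory models and its application to truth maintenance and belief revision. *Journal of Applied Non-Classical Logics* 11:11–34.

De, A.; Diakonikolas, I.; and Servedio, R. A. 2015. Learning from satisfying assignments. In *Proceedings of SODA'15*. Full version: Inverse problems in approximate uniform generation, arXiv:1211.1722.

Dunagan, J., and Vempala, S. 2004. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68(2):335–373.

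Fargier, H.; Gimenez, P.-F.; and Mengin, J. 2018. Learning lexicographic preference trees from positive examples. In *Proceedings of AAAI'18*.

Fargier, H.; Gimenez, P.-F.; Mengin, J.; and Nguyen, B. N. L. 2022. The complexity of unsupervised learning of lexicographic preferences. arXiv:2209.11505.

Gennaro, R.; Halevi, S.; and Rabin, T. 1999. Secure hash-and-sign signatures without the random oracle. In *Proceedings of EUROCRYPT'99*.

Gimenez, P.-F., and Mengin, J. 2024. Learning conditional preference networks: An approach based on the minimum description length principle. In *Proceedings of IJCAI'24*.

Gollakota, A.; Gopalan, P.; Klivans, A. R.; and Stavropoulos, K. 2023. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

Gonzales, C., and Perny, P. 2004. GAI networks for utility elicitation. In *Proceedings of KR'04*, 224–234.

Gopalan, P.; Klivans, A.; Meka, R.; Štefankovič, D.; Vempala, S.; and Vigoda, E. 2011. An FPTAS for #Knapsack and related counting problems. In *Proceedings of FOCS'11*.

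Gutmann, M., and Hyvärinen, A. 2010. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In *Proceedings of AISTATS'10*.

Hébert-Johnson, Ú.; Kim, M. P.; Reingold, O.; and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of ICML'18*.

Jerrum, M. R.; Valiant, L. G.; and Vazirani, V. V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43:169–188.

Kalai, A. T. 2004. Learning monotonic linear functions. In *Proceedings of COLT'04*.

Kalai, A. T. 2007. Learning nested halfspaces and uphill decision trees. In *Proceedings of COLT'07*.

Kiltz, E.; O'Neill, A.; and Smith, A. 2010. Instantiability of RSA-OAEP under chosen-plaintext attack. In *Proceedings of CRYPTO'10*.

Maass, W., and Turán, G. 1994. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, 381–414. MIT Press.

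Stockmeyer, L. 1983. The complexity of approximate counting. In *Proceedings of STOC'83*.
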